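# Same Privacy, Less Noise: Beating the Gaussian Mechanism at Every (ε, δ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Gaussians can have smaller losses than the Gaussian mechanism at a prescribed pair $(\varepsilon,\delta)$. We ask whether a noise distribution can have smaller losses while being at least as private at *all* pairs, that is, under $\mu$-Gaussian differential privacy. Finite mixtures with a common variance never can. Finite mixtures with two variances can, in every dimension and for every $\mu$. For scalar queries and $\mu\le 5/2$, we find the unique minimum-variance noise: a Gaussian minus its conditional mean given its fractional part. For all larger $\mu$, a closed-form mechanism is within $7\%$ of optimal. As $\mu\to\infty$, the optimal variance has order $\mu^{-1}e^{-\mu^2/8}$, against $\mu^{-2}$ for the Gaussian. In each fixed dimension $d\ge2$, we determine the optimal noise power in this limit up to a factor $1+o(1)$.

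## 1. Introduction

Differential privacy (DP, Dwork et al., 2006) limits what a released statistic reveals about an individual. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(D)\in A]\le e^\varepsilon\,\mathbb P[\mathcal A(D')\in A]+\delta$$
for all neighboring databases $D,D'$ and all events $A$. We study additive mechanisms $\mathcal A(D)=q(D)+X$ for queries $q$ with values in $\mathbb R^d$ and Euclidean sensitivity $\Delta$. We rescale so that $\Delta=1$. A noise $X$ has a privacy guarantee if this mechanism has it for every such query.

The Gaussian noise $\mathcal N(0,\sigma^2I_d)$ with $\sigma=1/\mu$ is $(\varepsilon,\delta)$-DP exactly when
$$\delta\ \ge\ \delta^{\rm G}_\mu(\varepsilon):=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu)$$
(Balle & Wang, 2018). A mechanism that is $(\varepsilon,\delta^{\rm G}_\mu(\varepsilon))$-DP for every $\varepsilon\ge0$ satisfies *$\mu$-Gaussian DP* ($\mu$-GDP, Dong et al., 2022). Such mechanisms obey the Gaussian composition rule: an adaptive composition of $\mu_t$-GDP mechanisms is $(\sum_t\mu_t^2)^{1/2}$-GDP.

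Several noise distributions improve on the Gaussian for one chosen target, such as a pair $(\varepsilon,\delta)$ (Geng et al., 2020; Selvi et al., 2025) or a Rényi order (Gilani et al., 2025). Liu, Selvi and Wiesemann (2026) seek such improvements while retaining Gaussian composition. They mix finitely many Gaussians with a common variance, centered at multiples of the sensitivity. The mixture inherits the concentrated DP guarantee of one of its components. That component, however, has less noise than the mixture. This leads to our question:

> *Can mixing Gaussians, or otherwise reshaping a Gaussian with period $\Delta$, reduce its noise without weakening any of its $(\varepsilon,\delta)$-guarantees?*

Equivalently, let $L_d(\mu)$ be the infimum of the noise power $\mathbb E|X|^2$ over $\mu$-GDP noises on $\mathbb R^d$. Is $L_d(\mu)<d\sigma^2$, and by how much?

Earlier optimality results favor the Gaussian. The closest is due to Awan & Ramasethu (2023). They show that it is the stochastically smallest scalar noise if every shift $t\geq0$ must satisfy $t\mu$-GDP. Under $\mu$-GDP alone, their comparison of noise magnitudes leaves an additive gap of $1/2$. The Gaussian is also the only log-concave noise that is *canonical* for GDP in the sense of Awan & Vadhan (2023); see Awan & Dong (2022). It is asymptotically optimal in high dimensions under several criteria (Dong et al., 2021; Wei et al., 2026). To our knowledge, $L_d(\mu)$ has not been determined for any $d$ and $\mu$.

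We show that $L_d(\mu)<d\sigma^2$ always holds. Section 2 explains where the improvement comes from. Section 3 treats scalar queries, and Section 4 treats all dimensions. Section 5 evaluates the bounds, and Section 6 concludes. The proofs are in the appendices.

## 2. Motivation, Scope, and Limitations

No choice of weights or centers lets the multi-Gaussian mechanism of Liu et al. (2026) answer our question.

**Proposition 2.1.** *If a finite mixture of Gaussians with common covariance $s^2I_d$ is $\mu$-GDP, then $s\ge\sigma$. Its noise amplitude $\mathbb E|X|$ and noise power $\mathbb E|X|^2$ are at least those of $\mathcal N(0,\sigma^2I_d)$.*

Their period $\Delta$ is nevertheless the right one. Let $Y\sim\mathcal N(0,\sigma^2)$, and let $Q$ be an increasing bijection with $Q(y+1)=Q(y)+1$. Distinguishing $Q(Y)$ from $Q(Y)+1$ is exactly as hard as distinguishing $Y$ from $Y+1$. We may therefore choose the periodic function $Q(y)-y$ to reduce the variance, provided that shorter shifts remain private. This freedom is implicit in the recurrence of Awan & Vadhan (2023). It also appears in Kuang et al. (2026), where log-concavity rules it out. We optimize it by conditional centering, the device behind the estimator of Pitman (1939).

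Our approach has two limitations. First, the gains are substantial only in low-privacy regimes, and our lower bound shows that this is unavoidable. Second, we preserve the guarantees at the stated sensitivity and everything derived from them. We do not preserve other features of Gaussian noise, such as closure under sums or the $t\mu$-GDP guarantee for shifts $t<1$.

## 3. Theta and Sinh Mechanisms

Our first mechanism is built from an infinite mixture with one Gaussian at each integer.

**Definition 3.1 (theta noise).** Let $\phi_\sigma$ be the density of $Y\sim\mathcal N(0,\sigma^2)$, and put
$$\theta(y)=\sum_{k\in\mathbb Z}\phi_\sigma(y-k),\qquad m(y)=\frac{1}{\theta(y)}\sum_{k\in\mathbb Z}k\,\phi_\sigma(y-k).$$
The *theta noise* is $m(Y)=Y-\mathbb E[Y\mid Y \bmod 1]$.

Appendix B.1 shows that this noise has mean zero and variance
$$V(\mu)=\sigma^2\Big(1+2\sum_{j\ge1}(-1)^j\frac{j\tau}{\sinh j\tau}\,e^{-j^2\tau}\Big)<\sigma^2,\qquad \tau=2\pi^2\sigma^2. \tag{1}$$
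It also shows that $V(\mu)\sim\sqrt{\pi/2}\;\mu^{-1}e^{-\mu^2/8}$ as $\mu\to\infty$. No private noise has smaller variance.

**Theorem 3.2 (lower bound).** *For every $\mu>0$:*

*(i) Every scalar $\mu$-GDP noise satisfies $\mathbb EX^2\ge V(\mu)$, with equality only if $X$ has the law of $m(Y)$. Hence $L_d(\mu)\ge dV(\mu)$.*

*(ii) Suppose that $D_0,D_1,\dots$ are successive neighbors with $q(D_k)=k$. Then every $\mu$-GDP algorithm, additive or not, satisfies $\sup_k\mathbb E(\mathcal A(D_k)-k)^2\ge V(\mu)$.*

The bound is attained over an explicit range of $\mu$.

**Theorem 3.3 (theta mechanism).** *For $0<\mu\le5/2$, the theta noise is unimodal and $\mu$-GDP. It is therefore the unique minimizer of the noise power, and $L_1(\mu)=V(\mu)$.*

Selvi et al. (2025) observed numerically that optimal $(\varepsilon,\delta)$-DP noise is multimodal, which motivated the mixtures of Liu et al. (2026). Multimodality can be necessary even when all Gaussian guarantees are imposed.

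**Proposition 3.4.** *There is a nonempty open interval of values of $\mu$ on which the theta noise is $\mu$-GDP and not unimodal. On this interval, the unique optimal noise is multimodal.*

To cover all larger $\mu$, we replace $m$ with an elementary function.

**Definition 3.5 (sinh noise).** For $k\in\mathbb Z$ and $|u|\le1/2$, put
$$h(k+u)=k+\frac{\sinh(\mu^2u/2)}{2\sinh(\mu^2/4)}.$$
The *sinh noise* is $h(Y)$.

Sampling it takes one Gaussian draw and no numerical calibration.

**Theorem 3.6 (sinh mechanism).** *The sinh noise has mean zero and is $\mu$-GDP for every $\mu>0$. For $\mu\ge5/2$, its variance is at most $1.07\,V(\mu)$. Consequently,*
$$V(\mu)\le L_1(\mu)\le1.07\,V(\mu)\qquad\text{for all }\mu>0.$$

## 4. Mixtures of Gaussians in Every Dimension

For $d\ge2$, the Gaussian guarantee is tight in every direction, and no nonconstant function is periodic under all unit shifts. We instead construct a radial perturbation whose one-dimensional marginals have the required oscillation. We then approximate it by a mixture.

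**Theorem 4.1 (two-variance mixtures).** *For every $d\ge1$ and $\mu>0$, there is a finite zero-mean mixture $X$ of spherical Gaussians, with two distinct variances, such that:*

*(i) for every $\varepsilon\ge0$, $X$ is $(\varepsilon,\delta)$-DP for some $\delta<\delta^{\rm G}_\mu(\varepsilon)$;*

*(ii) $\sigma^2I_d-\operatorname{Cov}(X)$ is positive definite;*

*(iii) $X$ has strictly smaller noise amplitude than $\mathcal N(0,\sigma^2I_d)$.*

By Proposition 2.1, two is the smallest possible number of variances. Theorem 4.1 does not quantify the gain. The next result, which uses a different construction, gives the largest possible gain in the low-privacy limit.

**Theorem 4.2 (low-privacy optimum).** *Fix $d\ge2$ and let $J=\int_{-\infty}^{\mu/2}\Phi(z-\mu)^{2/d}\phi(z)\,\mathrm dz$. As $\mu\to\infty$,*
$$L_d(\mu)\ \sim\ \frac d2\Big(\frac{2(d+2)}{d^2}\,J\Big)^{d/(d+2)}\ \asymp\ \mu^{-2/(d+2)}\exp\Big(-\frac{d\mu^2}{(d+2)^2}\Big).$$

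The exponent is thus $\mu^2/8$ in both dimensions one and two, and it decreases thereafter.

## 5. Numerical Comparison

The table evaluates (1) and Theorems 3.3 and 3.6. Entries are scalar noise powers divided by the Gaussian's $\sigma^2$, and are rounded.

| $\mu$ | 1 | 2 | 2.5 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Lower bound | $1-6\cdot10^{-16}$ | 0.999 | 0.977 | 0.889 | 0.549 | 0.237 | 0.075 |
| Our mechanisms | same | same | same | ≤ 0.952 | ≤ 0.588 | ≤ 0.254 | ≤ 0.080 |

At $\mu=1$, Theorem 3.2 certifies the Gaussian as optimal to fifteen digits in every dimension. At $\mu=5$, about three quarters of its scalar variance can be removed.

## 6. Conclusions

The Gaussian mechanism is never the least noisy way to obtain its own privacy guarantees. We found the scalar optimum exactly for $\mu\le5/2$ and within $7\%$ elsewhere, and we found the sharp low-privacy optimum for every $d\ge2$. We have not determined the full set of $\mu$ for which the theta noise is private, or the scalar optimum outside that set. Bounding the number of components in Theorem 4.1 also remains open.

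## A. Notation and Preliminaries

Throughout, $\sigma=1/\mu$, $Y\sim\mathcal N(0,\sigma^2)$ and $U=Y\bmod1$. The standard normal density and distribution function are $\phi$ and $\Phi$. The density of $\mathcal N(0,s^2I_d)$ is $N_s$. The closed centered ball of radius $r$ is $B_r$, and $\omega$ is the volume of $B_1$. For a density $f$, put
$$H_f(\varepsilon,v)=\int\big(f(x)-e^\varepsilon f(x+v)\big)^+\mathrm dx,\qquad\delta_f(\varepsilon)=\sup_{|v|\le1}H_f(\varepsilon,v).$$
This noise is $(\varepsilon,\delta)$-DP exactly when $\delta_f(\varepsilon)\le\delta$.

We use the testing form of GDP (Dong et al., 2022). Let $T(p)=\Phi(\Phi^{-1}(p)-\mu)$, which is continuous, increasing and convex on $[0,1]$. An algorithm is $\mu$-GDP if and only if $\mathbb P[\mathcal A(D')\in A]\ge T(\mathbb P[\mathcal A(D)\in A])$ for all neighbors and events. For additive noise, this reads
$$\mathbb P[X\in A+v]\ge T(\mathbb P[X\in A])\qquad\text{for all Borel }A\text{ and }|v|\le1.\tag{2}$$

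The following observation is standard; compare Wei et al. (2026, Lemma 4.2).

**Lemma A.1.** *If $f(x)$ is a nonincreasing function of $|x|$, then $\delta_f(\varepsilon)=H_f(\varepsilon,e_1)$ for all $\varepsilon\ge0$.*

*Proof.* By rotation, take $v=te_1$ with $0<t\le1$. If $f(x)>e^\varepsilon f(x+v)$, then $|x|<|x+v|$, so $x_1>-t/2$. Hence $f(x+e_1)\le f(x+v)$, and replacing $v$ with $e_1$ cannot decrease the integrand. ∎

## B. Proofs for Sections 2 and 3

### B.1. Representations and noise power of the theta noise

Given $U=y\bmod1$, the variable $Y$ equals $y-k$ with probability $\phi_\sigma(y-k)/\theta(y)$. Thus $m(Y)=Y-\mathbb E[Y\mid U]$. The function $m$ is odd and analytic, and $m(y+1)=m(y)+1$. Differentiating its definition shows that $\kappa:=\sigma^2m'$ satisfies $\kappa(Y)=\operatorname{Var}(Y\mid U)$. Therefore
$$V:=\mathbb E\,m(Y)^2=\mathbb E\operatorname{Var}(Y\mid U)=\sigma^2\,\mathbb E\,m'(Y)=2\int_0^{1/2}\theta\kappa\,\mathrm dy.\tag{3}$$
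Since $y-m(y)=-\sigma^2\theta'(y)/\theta(y)$ is not identically zero, $V<\sigma^2$.

Put $a=\mu^2/2$, $r=e^{-2a}$, $\xi=e^{-a(1/2-y)}$ and $\zeta=e^{-a(1/2+y)}$. Jacobi's triple product
$$\sum_{k\in\mathbb Z}t^{k^2}z^k=\prod_{n\ge1}(1-t^{2n})(1+t^{2n-1}z)(1+t^{2n-1}/z),$$
applied with $t=e^{-a}$ and $z=e^{2ay}$, gives
$$\theta(y)=\phi_\sigma(y)\prod_{n\ge0}(1-r^{n+1})(1+\xi^2r^n)(1+\zeta^2r^n).\tag{4}$$
Logarithmic differentiation yields
$$m(y)=\sum_{n\ge0}\Big(\frac{\xi^2r^n}{1+\xi^2r^n}-\frac{\zeta^2r^n}{1+\zeta^2r^n}\Big),\qquad m'(y)=\frac a2\sum_{n\in\mathbb Z}\operatorname{sech}^2\!\big(a(y-n-\tfrac12)\big).\tag{5}$$
In particular, $m'>0$ and $|m''|\le\mu^2m'$.

The logistic density $\frac a2\operatorname{sech}^2(ax)$ has Fourier transform $j\tau/\sinh j\tau$ at frequency $2\pi j$. By Poisson summation,
$$m'(y)=1+\sum_{j\ge1}(-1)^jc_j\cos2\pi jy,\qquad c_j=\frac{2j\tau}{\sinh j\tau}.\tag{6}$$
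As $\mathbb E\cos2\pi jY=e^{-j^2\tau}$, equations (3) and (6) prove (1).

As $\mu\to\infty$, equations (4) and (5) give, uniformly on $[0,1/2]$,
$$\theta=(1+o(1))(1+\xi^2)\phi_\sigma,\qquad \kappa=\frac{\xi^2}{(1+\xi^2)^2}+O(e^{-a}).$$
Substituting $u=1/2-y$ in (3), we obtain
$$V\sim\phi_\sigma(\tfrac12)\int_0^{1/2}\frac{e^{-au^2}}{\cosh au}\,\mathrm du\sim\frac{\pi\phi_\sigma(1/2)}{2a}=\sqrt{\pi/2}\;\mu^{-1}e^{-\mu^2/8}.$$

### B.2. Proof of Proposition 2.1

Let $x_0$ be the median of $X_1$, and let $M$ be the largest first coordinate of a component mean. Applying (2) $n$ times gives
$$\Phi(-n\mu)\le\mathbb P[X_1\ge x_0+n]\le\Phi\big(-(x_0+n-M)/s\big).$$
Letting $n\to\infty$ shows that $s\ge\sigma$. For standard Gaussian $Z$, any center $c$ and $p\in\{1,2\}$, symmetry and convexity give $\mathbb E|c+sZ|^p\ge\mathbb E|sZ|^p\ge\mathbb E|\sigma Z|^p$. ∎

### B.3. Proof of Theorem 3.2

*(i)* By (2), the distribution function $F$ of $X$ satisfies
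$$F(x)\ge T(F(x+1)).\tag{7}$$
Put $Q(y)=\inf\{x:F(x)\ge\Phi(\mu y)\}$, so that $Q(Y)$ has the law of $X$. At $x=Q(y+1)-1$, inequality (7) gives $F(x)\ge\Phi(\mu y)$. Hence $Q(y+1)\ge Q(y)+1$, and $|Q(y)-Q(y')|\ge|y-y'|$ whenever $y-y'\in\mathbb Z$.

Assume $\mathbb EX^2<\infty$, and let $Y'$ be a conditionally independent copy of $Y$ given $U$. Then $Y-Y'\in\mathbb Z$, so
$$\mathbb EX^2=\mathbb E\big[\mathbb E[Q(Y)\mid U]^2\big]+\tfrac12\mathbb E\big(Q(Y)-Q(Y')\big)^2\ \ge\ \tfrac12\mathbb E(Y-Y')^2=V.$$
Equality forces $Q(Y)-Y$ to be a function of $U$ and $\mathbb E[Q(Y)\mid U]$ to vanish. These conditions give $Q(Y)=m(Y)$ almost surely. In dimension $d$, apply the bound to each coordinate.

*(ii)* Suppose the supremum is a finite number $C$. Let $F_k$ be the distribution function of $\mathcal A(D_k)-k$. Privacy gives $F_{k+1}(x)\ge T(F_k(x+1))$. By convexity, the averages $\bar F_n=\frac1n\sum_{k<n}F_k$ satisfy
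$$\bar F_n(x)+1/n\ge T(\bar F_n(x+1)).$$
They have second moments at most $C$, so a subsequence converges weakly to some $F$ with second moment at most $C$. This $F$ satisfies (7) outside a countable set, and hence everywhere by right-continuity. Part (i) used only (7), so $C\ge V$. ∎

### B.4. Proof of Theorem 3.3

We first prove an intermediate result.

**Lemma B.1.** *Let $Q$ be odd, $C^1$ and piecewise $C^2$, with $Q'>0$ and $Q(y+1)=Q(y)+1$. The density $f$ of $Q(Y)$ satisfies $H_f(\varepsilon,1)=\delta^{\rm G}_\mu(\varepsilon)$. It is unimodal if and only if*
$$\mu^2y\,Q'(y)+Q''(y)\ge0\quad\text{for almost all }y\ge0,\tag{8}$$
*and in that case $Q(Y)$ is $\mu$-GDP.*

*Proof.* We have $f(Q(y))=\phi_\sigma(y)/Q'(y)$ and $f(Q(y)+1)=\phi_\sigma(y+1)/Q'(y)$. Substituting $x=Q(y)$ in $H_f$ proves the first claim. The density is even, and (8) says that $\phi_\sigma/Q'$ is nonincreasing on $[0,\infty)$. Lemma A.1 gives the last claim. ∎

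We now verify (8) for $Q=m$. For $y\ge1$, it holds for every $\mu$, because $|m''|\le\mu^2m'$. For $y\in[0,1]$, write $2\pi y=\pi+u$. By (6), condition (8) becomes
$$(\pi+u)\Big(1+\sum_{j\ge1}c_j\cos ju\Big)\ \ge\ \sum_{j\ge1}b_j\sin ju,\qquad b_j=\frac{4(j\tau)^2}{\sinh j\tau}.\tag{9}$$

If $\mu\le5/2$, then $\tau>3.15$. All $b_j$ and $c_j$ decrease in $\tau$ on $[3.15,\infty)$. At $\tau=3.15$, we have entrywise
$$(c_1,c_2,c_3)<(0.55,\ 0.0463,\ 0.003),\qquad(b_1,b_2,b_3)<(3.41,\ 0.59,\ 0.057).$$
For $j\ge2$, both $c_{j+1}/c_j$ and $b_{j+1}/b_j$ are at most $\frac94e^{-\tau}<0.1$. Thus $\sum_{j\ge2}c_j<0.05$ and $\sum_{j\ge3}b_j<0.07$. We distinguish three cases.

**Case 1 ($-\pi\le u\le0$).** The left side of (9) is nonnegative. The right side is nonpositive, because $|\sin ju|\le j|\sin u|$ and
$$\sum_{j\ge2}jb_j/b_1\le\sum_{j\ge2}j^3e^{-(j-1)\tau}<1.$$

**Case 2 ($0\le u\le\pi/2$).** The left side is at least $0.95(\pi+u)$, and the right side is at most $3.41\sin u+0.66$. It suffices to show that $3.41\sin u-0.95u\le2.32$. For $u\le1.2$, this expression is at most $2.46\sin1.2<2.3$. For $u\ge1.2$, it is at most $3.41-1.14<2.3$.

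**Case 3 ($\pi/2\le u\le\pi$).** The left side is at least
$$\tfrac{3\pi}2(0.95-0.55|\cos u|)\ge4.47-2.6|\cos u|.$$
Since $\sin2u\le0$, the right side is at most $3.41\sin u+0.07$. Finally, $2.6|\cos u|+3.41\sin u\le\sqrt{2.6^2+3.41^2}<4.3$.

Lemma B.1 now gives privacy, and Theorem 3.2 gives optimality and uniqueness. ∎

### B.5. Proof of Proposition 3.4

The set of $\mu\ge5/2$ for which $m$ satisfies (8) is nonempty and closed. It is also bounded, since (5) gives $m''(3/4)/(\mu^2m'(3/4))\to-1$ as $\mu\to\infty$. Let $\mu_0$ be its maximum. The theta noise is not unimodal for $\mu>\mu_0$, so it suffices to prove privacy for $\mu$ near $\mu_0$.

Its density $f$ is even, positive and jointly smooth in $(\mu,x)$. It is nonincreasing on $[1,\infty)$ for every $\mu$. At $\mu_0$ it is strictly decreasing on $[0,\infty)$, by analyticity. All constants below are uniform over a compact neighborhood of $\mu_0$. By symmetry, we need only consider shifts $v\in[0,1]$. Choose $\varepsilon_0$ with $e^{\varepsilon_0}\ge\max f/\min_{[-1,1]}f$.

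**Case 1 ($\varepsilon\ge\varepsilon_0$).** If $f(x)>e^\varepsilon f(x+v)$, then $|x+v|>1$, and monotonicity excludes $x+v<-1$. Hence $f(x+1)\le f(x+v)$. This gives $H_f(\varepsilon,v)\le H_f(\varepsilon,1)=\delta^{\rm G}_\mu(\varepsilon)$.

**Case 2 ($\varepsilon\le\varepsilon_0$, $v\le v_0$).** For a sufficiently small constant $v_0>0$,
$$H_f(\varepsilon,v)\le v\|f'\|_1\le\delta^{\rm G}_\mu(\varepsilon_0)\le\delta^{\rm G}_\mu(\varepsilon).$$

**Case 3 ($\varepsilon\le\varepsilon_0$, $v\ge v_0$).** Let $A=\{x:f(x)>e^\varepsilon f(x+v)\}$. For $\mu$ near $\mu_0$, we have $f(u+v)\le f(u)$ for all $u\ge0$. This follows from monotonicity for $u\ge1$, and from strict inequality at $\mu_0$ and compactness for $u\le1$. Thus $A\subset(-v,\infty)$.

Since $m'$ lies between two positive constants, $f(x)/f(x+v)\to\infty$ uniformly as $x\to\infty$. Thus $A\supset[x_0,\infty)$ for a constant $x_0\ge1$.

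Let $\gamma=\sup_{x\ge0}f'(x)^+$, which tends to zero as $\mu\to\mu_0$. The difference $f(x+v)-f(x+1)$ is nonnegative when $x+v\ge1$. It is at least $-\gamma(1-v)$ when $0\le x+v\le1$. Its integral over $[x_0,\infty)$ is $\int_{x_0+v}^{x_0+1}f$. Therefore
$$H_f(\varepsilon,1)-H_f(\varepsilon,v)\ge e^\varepsilon\int_A\big(f(x+v)-f(x+1)\big)\mathrm dx\ge e^\varepsilon(1-v)\big(f(x_0+1)-\gamma\big).$$
This is nonnegative for $\mu$ near $\mu_0$. ∎

### B.6. Proof of Theorem 3.6

*Privacy.* The function $h$ meets the hypotheses of Lemma B.1, and $h''/h'=a\tanh(au)$ at $y=k+u$. This ratio is nonnegative for $0\le y<1/2$. For $y>1/2$, it is at least $-a\ge-\mu^2y$. So (8) holds.

*A pointwise bound.* Let $\mu\ge5/2$, so that $a\ge3.125$. Since $h-m$ is odd and periodic and $\mathbb E[m(Y)\mid U]=0$,
$$\mathbb E\,h(Y)^2-V=2\int_0^{1/2}\theta\,(h-m)^2\,\mathrm dy.\tag{10}$$
For $y\in[0,1/2]$, let $m_0$ be the $n=0$ term of the first series in (5), and put
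$$\alpha_+=\frac{\xi}{1+\xi^2},\qquad\alpha_-=\frac{\zeta}{1+\zeta^2},\qquad w=\frac{\xi+\zeta}{1-\xi\zeta}=\frac{\cosh ay}{\sinh(a/2)}.$$
Here $0<\zeta\le\xi\le1$, and $\kappa\ge\alpha_+^2$ by (5). Moreover, $2h=(\xi-\zeta)/(1-\xi\zeta)$ and $w'=2ah$. The function $w$ increases to $w_1=\coth(a/2)\in(1,1.1)$.

The identity $(1+\xi^2)(1+\zeta^2)=(1-\xi\zeta)^2(1+w^2)$ gives
$$m_0=\frac{2hw}{1+w^2},\qquad\alpha_+-\alpha_-=\frac{2h}{1+w^2},\qquad h-m_0=\tfrac12(\alpha_+-\alpha_-)(1-w)^2\ge0.$$
The remaining terms of the series satisfy
$$0\le m-m_0\le\frac{\xi^2r}{1-r}\le\frac{2\alpha_+r}{1-r}\le0.004\sqrt\kappa.$$
Let $G(w)=\frac14((1-w)^+)^4$ and $\kappa_0=\alpha_+^2-\alpha_-^2$. Then $(\alpha_+-\alpha_-)^2\le\kappa_0\le\kappa$, so
$$(h-m)^2\le(h-m_0)^2+(m-m_0)^2\le\kappa_0\,G(w)+10^{-4}\kappa.\tag{11}$$

*Averaging.* We have $\theta\kappa_0\,\mathrm dy=a^{-1}\theta\,(\alpha_++\alpha_-)\,\mathrm dw/(1+w^2)$. By (4), $\theta\,(\alpha_++\alpha_-)$ is a constant multiple of
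$$e^{-ay^2}\cosh(ay)\prod_{n\ge1}(1+\xi^2r^n)(1+\zeta^2r^n).$$
The product over $n$ increases in $y$, because $\xi\zeta$ is constant and $\xi^2+\zeta^2$ increases. By concavity of $\tanh$, the other factor has logarithmic derivative
$$a(\tanh ay-2y)\ge-2ay\big(1-\tanh(a/2)\big).$$
The right side integrates over $[0,1/2]$ to $-a/(2(e^a+1))>-\log1.07$. Hence there is a nondecreasing function $W$ of $w$ with $W/1.07\le\theta\,(\alpha_++\alpha_-)\le W$.

Extend $W$ by zero down to $w=0$. Since $G$ is nonincreasing, Chebyshev's integral inequality for the measure $\mathrm dw/(1+w^2)$ on $[0,w_1]$ gives
$$\frac{\int_0^{1/2}\theta\kappa_0G(w)\,\mathrm dy}{\int_0^{1/2}\theta\kappa_0\,\mathrm dy}\le1.07\cdot\frac4\pi\int_0^1\frac{(1-w)^4}{4(1+w^2)}\,\mathrm dw=1.07\Big(\frac{10}{3\pi}-1\Big)<0.066.$$
Combining this with (3), (10) and (11) yields $\mathbb E\,h(Y)^2\le1.0661\,V$. ∎

## C. Proofs for Section 4

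### C.1. Proof of Theorem 4.1

We first construct a smooth density with the desired properties.

**Lemma C.1.** *There are $s>\sigma$ and a smooth radial density $f$ with $\frac34N_s\le f\le\frac54N_s$ that satisfies (i)–(iii) of Theorem 4.1.*

*Proof.* **Step 1: a scalar perturbation.** We have $\mathbb E[Y\sin2\pi Y]=2\pi\sigma^2e^{-\tau}>0$. Also $\mathbb E[\operatorname{sgn}(Y)\sin2\pi Y]>0$, since $\phi_\sigma$ strictly decreases on $[0,\infty)$. Let $\chi$ be a smooth, even, compactly supported function equal to one near zero. Put
$$p(y)=-\chi(y/R)\sin2\pi y,\qquad P(y)=\gamma y+p(y).$$
Note that $|p(y+1)-p(y)|\le\|\chi'\|_\infty/R$. Choosing first $\gamma>0$ small and then $R$ large, we obtain
$$\mathbb E[YP(Y)]<0,\qquad\mathbb E[\operatorname{sgn}(Y)P(Y)]<0,\qquad P(y+1)-P(y)\ge\gamma/2\ \text{ for all }y.\tag{12}$$

**Step 2: a radial lift.** We use classical Abel inversion. The function $\psi_1=-(p\phi_\sigma)'$ is smooth, even, compactly supported and analytic near zero. Hence $\psi_1(t)=\Psi_1(t^2)$ for a smooth compactly supported $\Psi_1$ on $[0,\infty)$. Define
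$$\Psi_{n+2}=-\Psi_n'/\pi\quad(n\text{ odd}),\qquad\Psi_n(u)=\int_{\mathbb R}\Psi_{n+1}(u+t^2)\,\mathrm dt\quad(n\text{ even}).$$
For odd $n$, polar coordinates give $\int_{\mathbb R^2}\Psi_{n+2}(u+|z|^2)\,\mathrm dz=\Psi_n(u)$. Thus $\psi(x)=\Psi_d(|x|^2)$ has first marginal $\psi_1$ and integral zero.

Put $s=(1+\gamma\eta)\sigma$ and $f_\eta=N_s+\eta\psi$. On the support of $\psi$, both $N_s$ and minus its derivative with respect to $|x|^2$ are bounded below by a positive constant. For small $\eta>0$, therefore, $f_\eta$ is a radially decreasing density between $\frac34N_s$ and $\frac54N_s$.

For $X\sim f_\eta$, integration by parts gives
$$\mathbb EX_1^2=\sigma^2+2\eta\,\mathbb E[YP(Y)]+O(\eta^2),\qquad\mathbb E|X_1|=\mathbb E|Y|+\eta\,\mathbb E[\operatorname{sgn}(Y)P(Y)].$$
For radial laws, $\operatorname{Cov}(X)=\mathbb E[X_1^2]\,I_d$, and $\mathbb E|X|/\mathbb E|X_1|$ depends only on $d$. So (12) gives (ii) and (iii) for small $\eta$.

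**Step 3: privacy for large $\varepsilon$.** By Lemma A.1, $\delta_{f_\eta}(\varepsilon)=\int D_\eta^+$, where
$$D_\eta(x)=f_\eta(x)-e^\varepsilon f_\eta(x+e_1).$$
Outside a fixed compact set, $D_\eta(x)=N_s(x)-e^\varepsilon N_s(x+e_1)$. On that set, both expressions are negative for $\varepsilon\ge\varepsilon_0$, with $\varepsilon_0$ independent of small $\eta$. For such $\varepsilon$,
$$\delta_{f_\eta}(\varepsilon)=\delta^{\rm G}_{1/s}(\varepsilon)<\delta^{\rm G}_\mu(\varepsilon).$$

**Step 4: privacy for $\varepsilon\in[0,\varepsilon_0]$.** Put $t=\sigma^2\varepsilon-1/2$. Then $\{D_0>0\}=\{x_1>t\}$ and $\phi_\sigma(t)=e^\varepsilon\phi_\sigma(t+1)$. Uniformly for bounded $u$,
$$\int_{x_1>u}f_\eta=\Phi(-u/\sigma)+\eta P(u)\phi_\sigma(u)+O(\eta^2).$$
It follows that
$$\int_{D_0>0}D_\eta=\delta^{\rm G}_\mu(\varepsilon)-\eta\,\phi_\sigma(t)\big(P(t+1)-P(t)\big)+O(\eta^2).\tag{13}$$

It remains to compare this half-space with the best event. We have $|D_\eta-D_0|\le\eta g$ for an integrable function $g$ independent of $\varepsilon\in[0,\varepsilon_0]$ and of small $\eta$. Where $D_0$ and $D_\eta$ have different signs, both are at most $\eta g$ in absolute value. Thus
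$$0\le\int D_\eta^+-\int_{D_0>0}D_\eta\le\eta\int g\,\mathbf 1\{|D_0|\le\eta g\}.$$
The last integral tends to zero uniformly in $\varepsilon$. Indeed, along any sequences $\eta_n\to0$ and $\varepsilon_n\to\varepsilon$, the indicator tends to zero outside a hyperplane, and dominated convergence applies.

By (12), the first-order term in (13) is at most $-c\eta$ for a constant $c>0$. Hence (i) holds for $f=f_\eta$ with small $\eta$. ∎

**Proof of Theorem 4.1.** Take $f$ and $s$ from Lemma C.1, and write $f=\frac12N_s+g$, where $0\le g\le\frac34N_s$. We approximate $g$ in $L^1$ by three operations, each preserving symmetry and total mass.

1. Multiply $g$ by a continuous radial cutoff and renormalize. For a large cutoff, the result is at most $N_s$ and is supported in some ball $B_R$.
2. Convolve the result with $N_{s'}$ for a small $s'<s$.
3. Replace the mixing measure in this convolution with a finitely supported measure on $B_R$.

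The errors of operations 2 and 3 can be made arbitrarily small both uniformly and in $L^1$. We can therefore keep the result below $2N_s$ on $B_{R+1}$. For small $s'$, we also have $N_{s'}(x-c)\le N_s(x)$ whenever $|c|\le R$ and $|x|\ge R+1$.

Adding back $\frac12N_s$ gives finite symmetric mixtures $f_n$, each with two variances, such that
$$\|f_n-f\|_1\to0,\qquad\tfrac12N_s\le f_n\le\tfrac52N_s.$$
Their moments converge to those of $f$, so (ii) and (iii) hold for large $n$. The two-sided bound also gives, for $\varepsilon\ge\log5$,
$$\delta_{f_n}(\varepsilon)\le\tfrac52\,\delta^{\rm G}_{1/s}(\varepsilon-\log5).$$

For $\Lambda\sim\mathcal N(\mu^2/2,\mu^2)$, we have $\delta^{\rm G}_\mu(\varepsilon)=\mathbb E(1-e^{\varepsilon-\Lambda})^+$. This lies between $(1-e^{-1})\mathbb P[\Lambda>\varepsilon+1]$ and $\mathbb P[\Lambda>\varepsilon]$, so $\log\delta^{\rm G}_\mu(\varepsilon)\sim-\varepsilon^2/(2\mu^2)$ as $\varepsilon\to\infty$. Since $s>\sigma$, property (i) holds for all $\varepsilon\ge\varepsilon_1$, with $\varepsilon_1$ independent of $n$.

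On $[0,\varepsilon_1]$, the continuous function $\delta^{\rm G}_\mu-\delta_f$ has a positive minimum, while $|\delta_{f_n}-\delta_f|\le(1+e^{\varepsilon_1})\|f_n-f\|_1$. So (i) holds there too for large $n$. ∎

### C.2. Proof of Theorem 4.2

Put $\beta=(2(d+2)J/d^2)^{d/(d+2)}$. Differentiation shows that
$$\min_{b>0}\Big(\frac d{d+2}\,b+b^{-2/d}J\Big)=\frac{d\beta}2,\quad\text{attained at }b=\beta.\tag{14}$$

For $z\le\mu/2$, Mills' inequality gives $\Phi(z-\mu)\le2\phi(\mu-z)/\mu$. A matching lower bound, up to a constant, holds on the unit interval ending at $2\mu/(d+2)\le\mu/2$. Since
$$\frac{(\mu-z)^2}d+\frac{z^2}2=\frac{d+2}{2d}\Big(z-\frac{2\mu}{d+2}\Big)^2+\frac{\mu^2}{d+2},$$
we get $J\asymp\mu^{-2/d}e^{-\mu^2/(d+2)}$. Thus $\beta$ has the order stated in the theorem. In particular, for every $d\ge2$,
$$\Phi(-\mu/2)=o(\beta).\tag{15}$$
The next two lemmas complete the proof.

**Lemma C.2.** *$L_d(\mu)\ge(1-o(1))\,d\beta/2$.*

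*Proof.* Let $X$ be $\mu$-GDP with finite noise power. Fix $\rho\in(0,1/4)$ and put
$$b=\sup_{0<r\le\rho}r^{-d}\,T(\mathbb P[X\in B_r]),\qquad c_\rho=\frac1\omega\int_{B_1}\big((|v|-2\rho)^+\big)^2\mathrm dv.$$

If $|X-v|\le\rho$, then $((|v|-2\rho)^+)^2\le(|X|^2-\rho^2)^+$. Take $A=B_r$ in (2), multiply by $((|v|-2\rho)^+)^2$ and integrate over $v\in B_1$. Dividing by $\omega r^d$ and taking the supremum over $r$ gives
$$\mathbb E(|X|^2-\rho^2)^+\ge c_\rho b.$$

Next, put $b'=b+\rho^{-d}\Phi(-\mu/2)$, and let $R(z)$ be the $\Phi(z)$-quantile of $|X|$. If $R(z)<r\le\rho$, then $br^d\ge\Phi(z-\mu)$. For $z\le\mu/2$, we also have $b'\rho^d\ge\Phi(z-\mu)$. Hence $\min\{R(z),\rho\}^d\ge\Phi(z-\mu)/b'$ for $z\le\mu/2$, and
$$\mathbb E\min\{|X|,\rho\}^2\ge(b')^{-2/d}J.$$

Adding the two bounds yields
$$\mathbb E|X|^2\ge c_\rho b'+(b')^{-2/d}J-c_\rho\rho^{-d}\Phi(-\mu/2).$$
The first two terms sum to at least $(c_\rho(d+2)/d)^{2/(d+2)}\,d\beta/2$. The last is $o(\beta)$ by (15). Let $\mu\to\infty$ and then $\rho\to0$, noting that $c_\rho\to d/(d+2)$. ∎

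**Lemma C.3.** *$L_d(\mu)\le(1+o(1))\,d\beta/2$.*

*Proof.* We start from a staircase function in the style of Geng et al. (2015). On it we place a narrow peak whose ratio to the top step reproduces the Gaussian likelihood ratio. We use the standard inequality
$$\Phi(-x')\le\Phi(-x)\,e^{-(x'^2-x^2)/2}\qquad(0\le x\le x').\tag{16}$$

**Parameters.** Define $z_0$ by $\Phi(-z_0)=\beta$, and put $\lambda=\frac\mu2(\frac\mu2-z_0)$. Then $z_0\asymp\mu$, and (15) gives $z_0<\mu/2$ for large $\mu$. Since $\phi(z)/\Phi(-z)\le z+1$ for $z\ge0$,
$$\log\frac{\beta}{\Phi(-\mu/2)}\le\Big(\frac\mu2+1\Big)\Big(\frac\mu2-z_0\Big).$$
So $\lambda\to\infty$ by (15). Inequality (16) now gives
$$\Phi(z_0-\mu)\le\beta e^{-2\lambda},\qquad1-\delta^{\rm G}_\mu(\lambda)\le2\Phi(-z_0-\lambda/\mu)\le2\beta e^{-z_0\lambda/\mu}=o(\beta).\tag{17}$$

**Construction.** Put $\rho=(2e^{-2\lambda})^{1/d}$ and
$$S(x)=\frac b\omega\exp\big(-\lambda\lceil(|x|-1-\rho)^+\rceil\big),$$
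where $b$ is chosen so that $\int S=\beta+\Phi(z_0-\mu)$. Since $\lambda\to\infty$ and $\rho\to0$, we have $b\sim\beta$ and $\int|x|^2S\sim d\beta/(d+2)$.

Let $r(z)=(\Phi(z-\mu)/b)^{1/d}$. By (17), $r(z_0)\le\rho$ for large $\mu$. Define
$$f(x)=\begin{cases}\dfrac b\omega\,\dfrac{\phi(z)}{\phi(z-\mu)}&\text{if }|x|=r(z),\ z\le z_0,\\[2mm] S(x)&\text{otherwise.}\end{cases}$$
On the peak $B_{r(z_0)}$, the measure $(b/\omega)\,\mathrm dx$ corresponds to $\phi(z-\mu)\,\mathrm dz$. The peak therefore has mass $\Phi(z_0)=1-\beta$, and its complement has mass $\beta$. So $f$ is a density. Also $f\ge S$, because $z_0<\mu/2$. By (14),
$$\int|x|^2f\le\int|x|^2S+b^{-2/d}J=(1+o(1))\,d\beta/2.$$

**Privacy.** Fix $|v|\le1$, and suppose first that $\varepsilon\ge\lambda$. Outside the peak,
$$f(x)=S(x)\le e^\lambda S(x+v)\le e^\varepsilon f(x+v).$$
On the peak, $f(x+v)\ge b/\omega$. Hence
$$H_f(\varepsilon,v)\le\int_{-\infty}^{z_0}\big(\phi(z)-e^\varepsilon\phi(z-\mu)\big)^+\mathrm dz\le\delta^{\rm G}_\mu(\varepsilon).$$

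Now suppose that $0\le\varepsilon<\lambda$. Both $f(x)$ and $f(x+v)$ are at least $b/\omega$ on the ball $B_{1/2}-v/2$. For large $\mu$, (17) therefore gives
$$1-H_f(\varepsilon,v)=\int\min\{f(x),e^\varepsilon f(x+v)\}\,\mathrm dx\ge2^{-d}b\ge1-\delta^{\rm G}_\mu(\lambda)\ge1-\delta^{\rm G}_\mu(\varepsilon).$$
Thus $f$ is $\mu$-GDP. ∎
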